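\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\HSIC}{HSIC}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\tf}{\widetilde{f}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short derivation of the bias and variance of weighted HSIC estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hilbert-Schmidt independence criterion (HSIC) can be estimated from a sample drawn under an alternative law, by means of importance weights. Meynaoui, Marrel and Laurent base their second-level sensitivity analysis on this estimator, for which they give a trace formula and expansions of the bias and variance under independence. We prove these results without the theory of U- and V-statistics. Under independence, the estimator is the squared norm of a centered sample mean minus a product of two others, and one counting argument disposes of the product. Only the moments needed for the bias and variance to exist are assumed. The proof also shows that the printed expansions need two corrections: the variance kernel must carry the weights, and the bias contains an additional covariance, which vanishes when the model ignores the input under study. An analytical example shows that both corrections are necessary.
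\end{abstract}

\section{Introduction}

When each run of a simulator is costly, one would like to reuse a single sample for many candidate laws of the inputs. Meynaoui, Marrel and Laurent \cite{MML} do so with a weighted estimator of the HSIC measure of \cite{G05}. Their theoretical result has two parts: a trace formula \cite[Proposition 1]{MML}, and the expansions of the bias and variance used to calibrate an independence test \cite[Proposition 2]{MML}. Our purpose is to give a simple proof of both.

\smallskip
\textbf{Existing proofs.} In \cite{MML}, the trace formula is checked by multiplying six matrices entry by entry. For the expansions, the reader is sent to the thesis \cite{M19}. We have not consulted the thesis, and our comments concern the statement printed in \cite{MML}. That statement extends the unweighted formulas of Gretton et al.\ \cite{G08}, where the estimator is treated as a V-statistic of order four. This route compares the V-statistic with a U-statistic, evaluates the contributions of coinciding indices, checks that the kernel is degenerate and applies Hoeffding's variance formula \cite{S80}. A detailed treatment of the required V-statistic theory is given by Pfister et al.\ \cite[Appendix C]{P18}. Recently, Hirose et al.\ \cite{H26} also used V-statistics to find the limiting mean and variance of an HSIC statistic for signed mixtures.

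\smallskip
\textbf{Use of the Hilbert space structure.} We replace these steps by one algebraic identity and one counting argument. Both remainders are then controlled at once, and the bias constant comes from squaring a sum of three tensors. The ingredients are classical. The empirical cross-covariance operator is studied through centered features by Fukumizu et al.\ \cite{F07}, and the limit law of its squared norm is derived from the Hilbert space central limit theorem in, for instance, \cite{D26}. The counting argument is the usual one for moments of sample means (see, e.g., \cite[Chapter 6]{S80}). Our contribution is to combine them to obtain the weighted expansions, with their constants and remainders.

\smallskip
\textbf{Corrections to the statement.} Read literally, \cite[Proposition 2]{MML} is false. Its variance kernel is written without the weights, which is presumably a slip of notation. Its bias formula is right when the model ignores the input $X_k$, but can fail when $X_k$ and the output are merely independent. We keep the hypothesis of independence and supply the missing term. The printed bias formula is thereby proved in every case where it is true.

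\smallskip
Section \ref{sec:stat} states the results and Section \ref{sec:method} contains the main argument. Section \ref{sec:ex} justifies the two corrections. Appendices \ref{app:A} and \ref{app:B} complete the proofs by converting norms into the matrices and constants of \cite{MML}.

\section{Statistical properties of weighted HSIC estimators}
\label{sec:stat}

Let $Y=\mathcal{M}(X_1,\dots,X_d)$, where the inputs are independent with densities $f_1,\dots,f_d$. An index $k$ is fixed throughout.

\subsection{Review of the HSIC measure}

Let $l_k$ and $l$ be fixed measurable kernels with separable reproducing kernel Hilbert spaces $\mathcal{H}_k$ and $\mathcal{G}$. The Hilbert space $\mathcal{H}_k\otimes\mathcal{G}$ has the inner product determined by $\langle g\otimes h,g'\otimes h'\rangle=\langle g,g'\rangle\langle h,h'\rangle$. For bounded kernels, set
\[
a=\E[l_k(X_k,\cdot)],\qquad b=\E[l(Y,\cdot)],\qquad C=\E[l_k(X_k,\cdot)\otimes l(Y,\cdot)]-a\otimes b.
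\]
By definition, $\HSIC(X_k,Y)=\|C\|^2$. If $X_k$ and $Y$ are independent, then $C=0$.

\subsection{Estimation under an alternative law}

Let $\tX$ have independent coordinates with densities $\tf_j$ such that $\{\tf_j>0\}=\{f_j>0\}$, and let $\tY=\mathcal{M}(\tX)$. We consider the random variables
\[
\omega_j=\frac{f_j(\tX_j)}{\tf_j(\tX_j)},\qquad \omega_{-k}=\prod_{j\ne k}\omega_j,\qquad w=\omega_k\omega_{-k},\qquad \phi=l_k(\tX_k,\cdot),\qquad \psi=l(\tY,\cdot).
\]
Given $n$ independent copies of $\tX$, we write $w_i,\phi_i,\psi_i$ for the values at the $i$-th copy, and we put $K_{ij}=\langle\phi_i,\phi_j\rangle$ and $L_{ij}=\langle\psi_i,\psi_j\rangle$. The estimator denoted $\widetilde{\HSIC}(X_k,Y)$ in \cite{MML} is
\begin{equation}\label{def}
T_n=\frac1{n^2}\sum_{i,j}w_iw_jK_{ij}L_{ij}+\frac1{n^4}\sum_{i,j,r,s}w_iw_jw_rw_sK_{ij}L_{rs}-\frac2{n^3}\sum_{i,j,r}w_iw_jw_rK_{ij}L_{ir}.
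\end{equation}

\begin{prop}\label{p1}
Let $W=\operatorname{Diag}(w_1,\dots,w_n)$, let $U$ be the $n\times n$ matrix of ones, and let $H_1=I_n-UW/n$ and $H_2=I_n-WU/n$. Then
\[
T_n=\frac1{n^2}\Tr(WKWH_1LH_2).
\]
\end{prop}

The proof is in Appendix \ref{app:A}. The second result uses the following constants of \cite{MML}, in which a prime marks an independent copy:
\begin{gather*}
E_\omega=\E[w^2],\qquad E_\omega^k=\E[\omega_k^2],\qquad E_\omega^{-k}=\E[\omega_{-k}^2],\\
E_{x_k}=\E[l_k(\tX_k,\tX_k')\,\omega_k\omega_k'],\qquad E_{x_k,\omega}=\E[l_k(\tX_k,\tX_k')\,\omega_k^2\omega_k'],\\
E_y=\E[l(\tY,\tY')\,\omega_{-k}\omega_{-k}'],\qquad E_{y,\omega}=\E[l(\tY,\tY')\,\omega_{-k}^2\omega_{-k}'].
\end{gather*}
It also uses the symmetric kernel of \eqref{def},
\begin{equation}\label{h}
\widetilde h=\frac1{4!}\sum_{(i,j,r,s)}w_iw_jK_{ij}\,\big(L_{ij}+w_rw_sL_{rs}-2w_rL_{ir}\big),
\end{equation}
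where the sum runs over the permutations of $(1,2,3,4)$. Finally, we set
\[
F=\omega_k^2\,(1-\langle\phi,a\rangle),\qquad G=\omega_{-k}^2\,(1-\langle\psi,b\rangle).
\]
Subscripts on $\E$ indicate which observations are integrated out.

\begin{prop}\label{p2}
Suppose that $X_k$ and $Y$ are independent and that $l_k(x,x)=l(y,y)=1$ for all $x,y$. If $\E[w^4]<\infty$, then
\begin{align}
\E[T_n]-\HSIC(X_k,Y)={}&\frac2n(E_\omega^k-E_{x_k,\omega})(E_\omega^{-k}-E_{y,\omega})-\frac1n(E_\omega-E_{x_k})(E_\omega-E_y)\nonumber\\
&+\frac1nE_\omega(E_\omega-1)+\frac2n\Cov(F,G)+\OO(n^{-2}).\label{bias}
\end{align}
The covariance is zero if $\mathcal{M}$ does not depend on its $k$-th argument. If $\E[w^8]<\infty$, then
\begin{equation}\label{var}
\Var(T_n)=\frac{72(n-4)(n-5)}{n(n-1)(n-2)(n-3)}\,\E_{1,2}\big[\E_{3,4}[\widetilde h]^2\big]+\OO(n^{-3}).
\end{equation}
\end{prop}

The proof consists of Section \ref{sec:method} and Appendix \ref{app:B}. The formulas printed in \cite{MML} are obtained by deleting $\Cov(F,G)$ from \eqref{bias} and the weights from \eqref{h}. The moment conditions are not stated there, but they cost no generality: without them the mean, respectively the variance, is not finite (Remark \ref{rem:mom}).

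\section{Expansion of the moments through sample means}
\label{sec:method}

\subsection{Decomposition of the estimator}

A bar denotes the average over the $n$ observations. The three sums in \eqref{def} are the three terms of an expanded square:
\begin{equation}\label{norm}
T_n=\|C_n\|^2,\qquad C_n=\overline{w\,\phi\otimes\psi}-\overline{w\phi}\otimes\overline{w\psi}.
\end{equation}
For the rest of this section we assume $l_k(x,x)=l(y,y)=1$, so that $\|\phi\|=\|\psi\|=1$. Put
\[
Z=\phi\otimes\psi-\phi\otimes b-a\otimes\psi.
\]
Since $w$ is the likelihood ratio, $\E[w\phi]=a$, $\E[w\psi]=b$ and $\E[wZ]=C-a\otimes b$. Hence the vectors
\[
u=w\phi-a,\qquad v=w\psi-b,\qquad \xi=wZ-\E[wZ]
\]
are centered, and their norms are at most $3(1+w)$. Multiplying out $\bar u\otimes\bar v$ gives the identity
\begin{equation}\label{key}
C_n=C+\bar\xi-\bar u\otimes\bar v.
\end{equation}

\subsection{A counting argument}

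We call \emph{term of degree $m$} a variable $B(\bar z^1,\dots,\bar z^m)$, where $B$ is a bounded $m$-linear form not depending on $n$, and each $z^j$ is one of $\xi,u,v$. Degrees add when terms are multiplied.

\begin{lemma}\label{lem}
If $\E[w^m]<\infty$, a term of degree $m$ has expectation $\OO(n^{-\lceil m/2\rceil})$.
\end{lemma}

\noindent\textit{Proof.} The expectation equals $n^{-m}\sum_{i_1,\dots,i_m}\E[B(z^1_{i_1},\dots,z^m_{i_m})]$. By H\"older's inequality, each summand is bounded by $3^m\|B\|\,\E[(1+w)^m]$. A summand in which some index occurs exactly once is zero, because the corresponding vector is centered and independent of the others. The remaining tuples take at most $\lfloor m/2\rfloor$ distinct values, so there are $\OO(n^{\lfloor m/2\rfloor})$ of them. \hfill$\square$

\subsection{Bias and variance under independence}

Let $C=0$. By \eqref{norm} and \eqref{key},
\[
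T_n=\|\bar\xi\|^2-2\langle\bar\xi,\bar u\otimes\bar v\rangle+\|\bar u\|^2\|\bar v\|^2.
\]
Thus $T_n-\|\bar\xi\|^2$ is a sum of terms of degrees $3$ and $4$. If $\E[w^4]<\infty$, Lemma \ref{lem} gives
\begin{equation}\label{mean}
\E[T_n]=\E\|\bar\xi\|^2+\OO(n^{-2})=\frac1n\,\E\|\xi\|^2+\OO(n^{-2}).
\end{equation}
Likewise, $T_n^2-\|\bar\xi\|^4$ is a sum of terms of degrees $5$ to $8$. If $\E[w^8]<\infty$, then $\E[T_n^2]=\E\|\bar\xi\|^4+\OO(n^{-3})$. Subtracting the square of \eqref{mean}, we get $\Var(T_n)=\Var(\|\bar\xi\|^2)+\OO(n^{-3})$. Now
\[
n^2\|\bar\xi\|^2=\sum_i\|\xi_i\|^2+2\sum_{i<j}\langle\xi_i,\xi_j\rangle,
\]
and the summands are pairwise uncorrelated because the $\xi_i$ are independent and centered. The variance of this sum is therefore $n\Var(\|\xi\|^2)+2n(n-1)\E[\langle\xi_1,\xi_2\rangle^2]$, and
\begin{equation}\label{var2}
\Var(T_n)=\frac2{n^2}\,\E[\langle\xi_1,\xi_2\rangle^2]+\OO(n^{-3}).
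\end{equation}
Equations \eqref{mean} and \eqref{var2} are the two expansions of Proposition \ref{p2}; Appendix \ref{app:B} evaluates their constants. The following remarks are not used in the proof.

\begin{remark}[Necessity of the moment conditions]\label{rem:mom}
Fix $n$. The event $\{w_2,\dots,w_n\le2\}$ is independent of $w_1$, and has positive probability since $\E[w]=1$. On this event, \eqref{norm} shows that $C_n$ differs from $-n^{-2}w_1^2\,\phi_1\otimes\psi_1$ by a vector of norm at most a constant times $1+w_1$. So $T_n\ge w_1^4/(4n^4)$ once $w_1$ exceeds a constant. Hence $\E[T_n]<\infty$ forces $\E[w^4]<\infty$, and $\E[T_n^2]<\infty$ forces $\E[w^8]<\infty$.
\end{remark}

\begin{remark}[Bias without independence]
For any $C$, identity \eqref{key} writes $T_n-\|C\|^2$ as the centered variable $2\langle C,\bar\xi\rangle$ plus terms of degrees $2$ to $4$. The bias is thus $\OO(1/n)$ whenever $\E[w^4]<\infty$.
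\end{remark}

\begin{remark}[Asymptotic law]
Let $C=0$ and $\E[w^2]<\infty$. For centered, square-integrable, i.i.d.\ vectors in a separable Hilbert space, $\sqrt n$ times the sample mean converges in law to the centered Gaussian vector with the same covariance \cite[Chapter 10]{LT}. This applies to $\sqrt n\,\bar\xi$, while $\E\|\bar u\otimes\bar v\|=\OO(1/n)$ by the Cauchy-Schwarz inequality. By \eqref{key}, $nT_n$ converges in law to $\sum_j\lambda_jN_j^2$, where the $\lambda_j$ are the eigenvalues of the covariance of $\xi$ and the $N_j$ are independent standard normal variables. The Gamma law used in \cite{MML}, with shape $\E[T_n]^2/\Var(T_n)$ and scale $n\Var(T_n)/\E[T_n]$, is the one with the same mean and variance as $nT_n$. It is a fit of two moments, and we make no claim about its accuracy.
\end{remark}

\section{Application to an analytical example}
\label{sec:ex}

We show here that neither correction can be omitted, even for Gaussian kernels and bounded weights. Let $k=1$, let $X_1$ and $X_2$ be uniform on $[-1,1]$, and set
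\[
V=\sign(X_1)\,X_2,\qquad Y=\mathbf{1}_{\{V>1/2\}}.
\]
Given $X_1$, the variable $V$ is uniform on $[-1,1]$, so $Y$ is independent of $X_1$. Let $\tf_1=\tf_2$ equal $1/4$ on $(0,1]$ and $3/4$ on $[-1,0]$. The likelihood ratios on these intervals are $c_+=2$ and $c_-=2/3$.

\smallskip
\textbf{The covariance in the bias.} Put $\delta=1-l(0,1)>0$. As $\mathbb{P}(Y=1)=1/4$, we have $1-\langle\psi,b\rangle=\delta(1+2\tY)/4$. Given $\epsilon=\sign(\tX_1)$, the variables $F$ and $G$ are independent. Since $x\mapsto\E[l_1(x,X_1)]$ is even,
\[
\E[F\mid\epsilon=\pm1]=c_\pm^2\,(1-\|a\|^2),\qquad \E[G\mid\epsilon=\pm1]=\frac\delta4\Big(\E[\omega_2^2]+\frac{c_\pm}2\Big).
\]
The two signs have probabilities $1/4$ and $3/4$, and $\|a\|^2=\E[l_1(X_1,X_1')]<1$. Therefore
\[
\Cov(F,G)=\frac3{16}\cdot\frac{32}9(1-\|a\|^2)\cdot\frac\delta6=\frac{\delta\,(1-\|a\|^2)}9>0.
\]
The printed bias formula thus fails at order $1/n$. By dominated convergence, it also fails for the continuously distributed output $Y+\eta V$ when $\eta>0$ is small.

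\smallskip
\textbf{The weights in the variance.} Add a third input which the model ignores, with $\tf_3=1$ and $f_3(x)=tx^{t-1}$ on $(0,1)$, where $t>1$. Without the weights in \eqref{h}, the leading term of \eqref{var} would not depend on $t$. However, with $\zeta=\omega_1\omega_2Z$, the constant in \eqref{var2} is
\[
\E[\langle\xi_1,\xi_2\rangle^2]=\big\|\E[\xi\otimes\xi]\big\|^2=\Big\|\frac{t^2}{2t-1}\,\E[\zeta\otimes\zeta]-\E[\zeta]\otimes\E[\zeta]\Big\|^2.
\]
The law of $\zeta$ does not depend on $t$, and $\E[\zeta\otimes\zeta]\neq0$ because $\E[\zeta]=-a\otimes b\ne0$. This constant therefore tends to infinity with $t$.

\section{Conclusion and Prospect}

Under independence, the weighted HSIC estimator has the same mean and variance as $\|\bar\xi\|^2$, up to the remainders stated in \cite{MML}. The bias, the variance and the limit law are all read from the single vector $\xi$.

Section \ref{sec:method} never uses the product form of the densities. Equations \eqref{mean} and \eqref{var2} therefore hold for dependent inputs as well, which could help to extend second-level sensitivity analysis to that setting. Kernel widths estimated from the sample are not covered and would need a separate argument.

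\appendix

\section{Proof of Proposition \ref{p1}}
\label{app:A}

By \eqref{norm}, $nC_n=\sum_{i,j}A_{ij}\,\phi_i\otimes\psi_j$, where $A=W-WUW/n$ is symmetric and equals both $WH_1$ and $H_2W$. Hence
\[
n^2T_n=\sum_{i,j,r,s}K_{ri}A_{ij}L_{js}A_{sr}=\Tr(K\,WH_1\,L\,H_2W)=\Tr(WKWH_1LH_2).\tag*{$\square$}
\]

\section{Proof of Proposition \ref{p2}}
\label{app:B}

Here $C=0$ and $\xi=wZ+a\otimes b$. It remains to evaluate the constants in \eqref{mean} and \eqref{var2}.

\smallskip
\textbf{Bias.} Since $\|\phi\|=\|\psi\|=1$, squaring the three terms of $Z$ gives
\[
\|Z\|^2=2(1-\langle\phi,a\rangle)(1-\langle\psi,b\rangle)+\|a\|^2+\|b\|^2-1.
\]
Consequently,
\begin{equation}\label{mu}
\E\|\xi\|^2=\E[w^2\|Z\|^2]-\|a\|^2\|b\|^2=2\,\E[FG]-(E_\omega-\|a\|^2)(E_\omega-\|b\|^2)+E_\omega(E_\omega-1).
\end{equation}
We have $\E[\omega_k\phi]=a$. We also have $\E[\omega_{-k}\psi]=b$, because for almost every $x$ in the common support,
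\[
\E[\omega_{-k}\psi\mid\tX_k=x]=\E[l(Y,\cdot)\mid X_k=x]=b.
\]
It follows that
\[
E_{x_k}=\|a\|^2,\qquad E_y=\|b\|^2,\qquad E_\omega^k-E_{x_k,\omega}=\E[F],\qquad E_\omega^{-k}-E_{y,\omega}=\E[G].
\]
With $\E[FG]=\E[F]\,\E[G]+\Cov(F,G)$, Equations \eqref{mean} and \eqref{mu} give \eqref{bias}. If $\mathcal{M}$ ignores its $k$-th argument, then $F$ is a function of $\tX_k$ and $G$ is a function of the other coordinates, so $\Cov(F,G)=0$.

\smallskip
\textbf{Variance.} Put $D_{ir}=w_i\phi_i\otimes(\psi_i-w_r\psi_r)$ and $S_{ir}=D_{ir}+D_{ri}$. Then
\[
\langle D_{ir},D_{js}\rangle=w_iw_jK_{ij}\,\big(L_{ij}+w_rw_sL_{rs}-w_sL_{is}-w_rL_{jr}\big).
\]
Averaging over the permutations of $(1,2,3,4)$ yields
\[
\widetilde h=\tfrac1{12}\big(\langle S_{12},S_{34}\rangle+\langle S_{13},S_{24}\rangle+\langle S_{14},S_{23}\rangle\big).
\]
For $r\ne i$, we have $\E_r[S_{ir}]=w_i\phi_i\otimes(\psi_i-b)+a\otimes b-a\otimes w_i\psi_i=\xi_i$. In particular $\E[S_{34}]=0$, and therefore
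\[
\E_{3,4}[\widetilde h]=\tfrac16\langle\xi_1,\xi_2\rangle.
\]
The fraction in \eqref{var} equals $72/n^2+\OO(n^{-3})$ and $72/6^2=2$, so \eqref{var} follows from \eqref{var2}. \hfill$\square$

\end{document}
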